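\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cX}{\mathcal X}
\newcommand{\ftrl}{\texttt{FTRL}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title{Follow the Regularized Leader Finds Stationary Points\\ on Curved Sets, up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
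\maketitle

\begin{abstract}
Follow the regularized leader (FTRL) was recently shown to fail as a first-order optimizer: for a $C^\infty$ objective on a box, its Karush-Kuhn-Tucker (KKT) gap can stay above a positive constant forever. That trajectory lives on a flat face of the box. We ask how much curvature of the constraint set rules out such behavior, and we determine the answer exactly. On $q$-uniformly convex bodies, FTRL is guaranteed to accumulate at a KKT point for all objectives with a Lipschitz gradient if and only if $q\le3$, and for all objectives with a Lipschitz Hessian if and only if $q<4$. Further regularity does not help, not even analyticity: at $q=4$, FTRL fails on a \emph{cubic polynomial} in six dimensions. For quadratics, strict convexity suffices. The positive results hold for every continuous strongly convex regularizer, in continuous and in discrete time. They rest on an identity that bounds the motion of FTRL by the error of the trapezoid rule. We also show that, as $q$ increases to $4$, the worst-case time to reach gap $\epsilon$ grows as $\exp(\epsilon^{-\Theta(1/(4-q))})$.
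\end{abstract}

\section{Introduction}

\emph{Follow the regularized leader} ($\ftrl$), also known as dual averaging, is one of the basic algorithms of online optimization~\citep{Nesterov09,Shalev12}. It plays a regularized best response to the sum of all past gradients. This long memory is harmless for regret, but it becomes a liability when $\ftrl$ is used to maximize a fixed nonconcave function under constraints. \citet{APPS26a} constructed a $C^\infty$ objective on a box for which continuous-time $\ftrl$ never comes close to first-order stationarity, although the objective keeps increasing. They also proved that this cannot happen for an analytic objective on a polytope.

Both results concern polyhedral constraints, and the counterexample makes essential use of them. Its trajectory oscillates inside a two-dimensional face, while the coordinates that could improve the objective stay pinned at zero. Many constraint sets, such as ellipsoids, $\ell_p$ balls, and Schatten balls with $1<p<\infty$, have no flat faces. On such sets $\ftrl$ responds much more rigidly to the cumulative gradient. This suggests the following question:
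\begin{quote}
\centering
\emph{How curved must the constraint set be for $\ftrl$ to find first-order stationary points?}
\end{quote}
One might guess that strict convexity is enough, or else that strong convexity is needed. We show that the boundary lies strictly in between, and we locate it.

\subsection{Our results}

A convex body is \emph{$q$-uniformly convex}, for $q\ge2$, if the midpoint of every segment of length $r$ in the body lies at depth at least a constant times $r^q$. The case $q=2$ is strong convexity, and larger $q$ allows flatter boundaries. We say that $\ftrl$ \emph{finds KKT points} if the limit inferior of its Karush-Kuhn-Tucker (KKT) gap is zero. This is the property that fails in the example of~\citet{APPS26a}.

\begin{theorem}\label{thm:main}
Let $q\ge2$. Continuous-time $\ftrl$ with Euclidean regularization finds KKT points on all $q$-uniformly convex bodies
\begin{enumerate}
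\item for all objectives with a Lipschitz gradient if and only if $q\le3$;
\item for all objectives with a Lipschitz Hessian if and only if $q<4$, and the same threshold applies to $C^\infty$ objectives, analytic objectives, and cubic polynomials;
\item for all quadratic objectives, whatever the value of $q$.
\end{enumerate}
\end{theorem}

The positive half is considerably more general (Theorem~\ref{thm:positive}). It covers every continuous strongly convex regularizer, steep or not, and also discrete time. If the gradient has no zero on the boundary, the gap tends to zero along the whole trajectory. After almost every linear perturbation of the objective, the trajectory converges to a single KKT point from every initialization (Corollary~\ref{cor:tilt}).

The negative half (Theorem~\ref{thm:negative}) strengthens the counterexample of~\citet{APPS26a}. Theirs is a non-analytic function on a box of dimension $1026$, whereas ours is a cubic polynomial on a uniformly convex body in $\R^6$. In particular, their convergence theorem for analytic objectives does not extend from polytopes to general convex bodies.

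\paragraph{Proof overview}
Since the objective value converges, $\ftrl$ can only avoid stationarity by moving along a level set. On a curved body, moving a distance $r$ requires turning the cumulative gradient, and we measure the cost of this turn by the Fenchel coupling. When this cost is averaged over a time interval, forward and backward in time, it equals the averaged \emph{trapezoid-rule estimate} of the increase in the objective (Lemma~\ref{lem:trapezoid}). On a level set the true increase is zero, so only the error of the trapezoid rule remains. That error is $O(r^k)$, with $k=2$ for a Lipschitz gradient and $k=3$ for a Lipschitz Hessian. On a suitably rescaled time axis, a displacement $r$ in time $\theta$ therefore satisfies
\[
r^q\lesssim\theta\,r^k .
\]
For $q<k+1$ this forces $r=o(\theta)$, so no motion is possible. Differentiation almost everywhere handles the endpoint $(q,k)=(3,2)$. The trapezoid rule is exact for quadratics, but gains nothing from derivatives beyond the third. This explains the three cases of Theorem~\ref{thm:main}.

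For the counterexamples, we first construct periodic orbits of the \emph{unregularized} dynamics. At $q=4$ the orbit is the trigonometric moment curve. For $q>3$ we obtain one from a finite-rank kernel that compares two numbers digit by digit. We then add two coordinates that act as a slowing clock. The curvature they contribute absorbs the regularizer, and lets us build a body on which the resulting spiral is an exact $\ftrl$ trajectory.

\paragraph{Convergence time}
The threshold is also visible quantitatively.

\begin{theorem}[Informal; see Theorem~\ref{thm:time}]
For $2\le q<4$ and objectives with a Lipschitz Hessian, the worst-case time that continuous-time $\ftrl$ needs to reach KKT gap $\epsilon$ on a $q$-uniformly convex body is $\exp(\epsilon^{-\Theta(1/(4-q))})$.
\end{theorem}

\subsection{Further related work}

\paragraph{FTRL in nonconvex optimization}
The closest work is~\citet{APPS26a}. Earlier, \citet{APPS26b} proved exponential lower bounds in potential games, the discrete-time potential property, and an exponential upper bound for dynamics that skip updates of small gain. Our time bound borrows their idea of counting phases of geometrically growing length; the new point is that curvature forces a gain in each phase without any change to the algorithm. \citet{Liu22} bound the distance between consecutive iterates of constrained dual averaging, a quantity that can be small while the KKT gap is large. Other guarantees assume variational coherence~\citep{Zhou20} or the absence of constraints~\citep{Liu25}. We are not aware of an earlier stationarity guarantee for $\ftrl$ that derives from the curvature of the constraint set.

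\paragraph{Curved constraint sets}
Curvature is known to accelerate the Frank-Wolfe method~\citep{Levitin66,Garber15,Kerdreux21}, follow the leader~\citep{Huang17,Kerdreux21}, and lazy online gradient descent~\citep{Anderson21}. Those results concern linear or convex losses, where the exponent $q$ affects the rate. In our setting it decides whether the algorithm works at all.

\paragraph{Techniques}
The Fenchel coupling and its evolution in continuous time are standard~\citep{Mertikopoulos16,Kwon17}. Fitting an instance around a prescribed trajectory is the method of~\citet{Bolte22}, and our interpolation lemma is in the spirit of those for strongly convex sets~\citep{Luner24}. The convex geometry of the trigonometric moment curve goes back to~\citet{Caratheodory11}. The correction term in our digit kernel is a discrete analogue of the area term used to lift rough paths~\citep{Lyons07}.

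\section{Preliminaries}

This section fixes notation for the optimization problem (Section~\ref{sec:problem}) and for the algorithm (Section~\ref{sec:algorithm}). Norms are Euclidean unless indicated otherwise.

\subsection{KKT gap and curvature}\label{sec:problem}

Let $\cX\subset\R^d$ be a \emph{convex body}, that is, a compact convex set with nonempty interior, of diameter at most $D$. The objective $\Phi$ is to be maximized. It is always \emph{smooth}, meaning that $\nabla\Phi$ is $L$-Lipschitz on $\cX$, and we let $G$ bound $\|\nabla\Phi\|$ on $\cX$.

\begin{definition}[KKT gap]
The \emph{KKT gap} of $x\in\cX$ is $\Gap_\Phi(x)\defeq\max_{x'\in\cX}\ip{\nabla\Phi(x)}{x'-x}$, and its zeros are the \emph{KKT points} of $\Phi$. The \emph{two-sided gap} is $\Gamma(x)\defeq\min\{\Gap_\Phi(x),\Gap_{-\Phi}(x)\}$.
\end{definition}

\begin{definition}[Curvature]
For $x,x'\in\cX$, let $\delta(x,x')$ be the distance from $(x+x')/2$ to $\partial\cX$. The \emph{modulus of convexity} is $\delta_\cX(r)\defeq\inf\{\delta(x,x'):\|x-x'\|\ge r\}$. The body is \emph{strictly convex} if $\delta_\cX(r)>0$ for all $r>0$. It is \emph{$(\mu,q)$-uniformly convex} if $\delta_\cX(r)\ge\mu r^q$ for all $r>0$, where $\mu>0$.
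\end{definition}

We omit $\mu$ when its value is irrelevant. Since $\cX$ is bounded, $q$-uniform convexity implies $q'$-uniform convexity for $q'\ge q$. For example, $\ell_p$ and Schatten-$p$ balls with $1<p<\infty$ are $\max\{p,2\}$-uniformly convex (see~\citealp{Kerdreux21}).

The regularity of $\Phi$ enters through the error of the trapezoid rule,
\[
E(x,x')\defeq\ip{\nabla\Phi(x)+\nabla\Phi(x')}{x'-x}-2\bigl(\Phi(x')-\Phi(x)\bigr).
\]
With $\phi(\lambda)=\Phi(x+\lambda(x'-x))$, we have $E(x,x')=\int_0^1(2\lambda-1)\phi''(\lambda)\,d\lambda$. Hence
\begin{equation}\label{eq:error}
|E(x,x')|\le
\begin{cases}
L\|x-x'\|^2&\text{always},\\
\rho\|x-x'\|^3&\text{if $\nabla^2\Phi$ is $\rho$-Lipschitz},\\
0&\text{if $\Phi$ is quadratic}.
\end{cases}
\end{equation}

\subsection{Follow the regularized leader and the Fenchel coupling}\label{sec:algorithm}

A \emph{regularizer} is a continuous $1$-strongly convex function $h:\cX\to\R$. Let $\Omega\ge\max h-\min h$, and put
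\[
h^*(y)\defeq\max_{x\in\cX}\{\ip yx-h(x)\},\qquad Q(y)\defeq\argmax_{x\in\cX}\{\ip yx-h(x)\}.
\]
It is standard that $\nabla h^*=Q$ and
\begin{equation}\label{eq:coco}
\ip{y-y'}{Q(y)-Q(y')}\ge\|Q(y)-Q(y')\|^2 .
\end{equation}
For the Euclidean regularizer $h=\frac12\|\cdot\|^2$, the map $Q$ is the projection $\Pi_\cX$. \emph{Continuous-time $\ftrl$} is the unique solution of
\[
\dot y(t)=\nabla\Phi(x(t)),\qquad x(t)=Q(y(t)),\qquad y(0)=y_0 .
\]
\emph{Discrete-time $\ftrl$} is $y_{k+1}=y_k+\eta\nabla\Phi(x_k)$, $x_k=Q(y_k)$, with a fixed $\eta\in(0,2/L)$. To treat both versions together, in the discrete case we interpolate $y(k\eta)=y_k$ linearly, set $x(t)=Q(y(t))$, and write $\dot y$ for the right derivative. We use the potential property~\citep{APPS26a,APPS26b} in the following form.

\begin{lemma}[Potential property]\label{lem:potential}
In both versions, as $t\to\infty$,
(i) $\Phi(x(t))$ converges;
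(ii) $\dot y(t)-\nabla\Phi(x(t))\to0$; and
(iii) $\max_{0\le s\le\tau}\|x(t+s)-x(t)\|\to0$ for each fixed $\tau$.
In continuous time, moreover, $\Phi(x(b))-\Phi(x(a))\ge\|x(b)-x(a)\|^2/(b-a)$ for all $a<b$.
\end{lemma}

The proofs of this and all later lemmas are in Appendix~\ref{app:proofs}. By (iii), the interpolation does not change the set of accumulation points.

The \emph{Fenchel coupling} is $F(p,y)\defeq h(p)+h^*(y)-\ip yp$ for $p\in\cX$. Directly from the definitions,
\begin{equation}\label{eq:fenchel}
0\le F(p,y)\le D\|y\|+\Omega,\qquad F(Q(y),y)=0,\qquad
\frac d{dt}F(p,y(t))=\ip{\dot y(t)}{x(t)-p}.
\end{equation}

\section{Convergence below the threshold}\label{sec:positive}

In this section we prove the positive half of Theorem~\ref{thm:main}, in the following stronger form.

\begin{theorem}\label{thm:positive}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\cX$ is strictly convex and $\Phi$ is quadratic;
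\item[(b)] $\limsup_{r\downarrow0}\delta_\cX(r)/r^4=\infty$ and $\Phi$ has a Lipschitz Hessian;
\item[(c)] $\cX$ is $3$-uniformly convex and $\Phi$ is smooth;
\item[(d)] $\cX$ is the unit $\ell_p$ ball, $1<p<\infty$, and $\Phi$ is smooth.
\end{enumerate}
Then for every regularizer and initialization, in continuous or discrete time,
\[
\Gamma(x(t))\to0\qquad\text{and}\qquad\liminf_{t\to\infty}\Gap_\Phi(x(t))=0 .
\]
If $\nabla\Phi$ has no zero on $\partial\cX$, then $\Gap_\Phi(x(t))\to0$.
\end{theorem}

The body is strictly convex in all four cases, and (b) covers every $q<4$. Case (d) shows that the thresholds concern the worst body with a given exponent; particular flatter bodies can still be benign.

\subsection{The trapezoid identity}

The key step relates the curvature of $\cX$ to the trapezoid rule.

\begin{lemma}[Trapezoid identity]\label{lem:trapezoid}
For $a<b$, let $I(a,b)\defeq\iint_{a<s<t<b}\ip{\dot y(s)+\dot y(t)}{x(t)-x(s)}\,ds\,dt$. Then
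\[
\int_a^b\bigl[F(x(t),y(a))+F(x(t),y(b))\bigr]dt=I(a,b).
\]
Consequently, if $\|y(a)\|\ge Y$ and $\|y(b)\|\ge Y$, then
\begin{equation}\label{eq:trapezoid}
2Y\int_a^b\bigl[\delta(x(t),x(a))+\delta(x(t),x(b))\bigr]dt\le4\Omega(b-a)+I(a,b).
\end{equation}
\end{lemma}

Every point is at distance at least $\frac12\|x-x'\|$ from $x$ or from $x'$. We will therefore bound the integrand in~\eqref{eq:trapezoid} by
\begin{equation}\label{eq:half}
\delta(p,x)+\delta(p,x')\ge\delta_\cX\bigl(\tfrac12\|x-x'\|\bigr)\qquad\text{for all }p,x,x'\in\cX .
\end{equation}

Inequality~\eqref{eq:trapezoid} is informative when $b-a=O(Y)$. The next lemma shows that a large two-sided gap forces $\ftrl$ to move on this time scale.

\begin{lemma}[Escape time]\label{lem:escape}
Let $\epsilon>0$ and $R\defeq\epsilon/(4(G+LD))$. Suppose that $\Gamma(x(a))\ge\epsilon$ and that $\|\dot y(t)-\nabla\Phi(x(t))\|\le\epsilon/(4D)$ for $t\ge a$. Then there is a first time $b>a$ with $\|x(b)-x(a)\|=R$, and
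\[
b-a\le\frac{4(DY+\Omega)}\epsilon,\qquad\text{where }Y\defeq\min_{a\le t\le b}\|y(t)\| .
\]
\end{lemma}

\subsection{Limit curves}

If the two-sided gap does not vanish, we can rescale these escapes and pass to a limit in which the regularizer disappears.

\begin{lemma}[Limit curve]\label{lem:limit}
Suppose that $\cX$ is strictly convex and $\Gamma(x(t))\not\to0$. Then there are a constant $C\ge0$ and a continuous curve $\xi:[0,1]\to\cX$ with $\xi(0)\ne\xi(1)$ such that $\Phi\circ\xi$ is constant and, for all $u<v$,
\begin{equation}\label{eq:limit}
\int_u^v\bigl[\delta(\xi(t),\xi(u))+\delta(\xi(t),\xi(v))\bigr]dt\le C\iint_{u<s<t<v}E(\xi(s),\xi(t))\,ds\,dt .
\end{equation}
\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
In each of the cases (a)--(d), no curve has the properties listed in Lemma~\ref{lem:limit}.
\end{lemma}

Together, the two lemmas give $\Gamma(x(t))\to0$.

\subsection{From the two-sided gap to the KKT gap}

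Let $o$ be the centroid of $\cX$. By the Minkowski--Radon inequality~\citep{Bonnesen34}, every linear functional $\ell$ satisfies $\ell(o)-\min_\cX\ell\ge(\max_\cX\ell-\min_\cX\ell)/(d+1)$. For $\ell=\ip{\nabla\Phi(x)}{\cdot}$, this gives
\begin{equation}\label{eq:centroid}
\ip{\nabla\Phi(x)}{x-o}\le\Gap_{-\Phi}(x)-\frac{\Gap_\Phi(x)}{d+1}.
\end{equation}
Suppose that $\liminf\Gap_\Phi(x(t))>0$. Since $\Gamma(x(t))\to0$, we get $\Gap_{-\Phi}(x(t))\to0$. By~\eqref{eq:fenchel}, \eqref{eq:centroid}, and Lemma~\ref{lem:potential}(ii), $F(o,y(t))$ eventually decreases at a rate bounded away from zero. This contradicts $F\ge0$.

For the last claim, let $K^\pm$ be the set of KKT points of $\pm\Phi$. Interior points of $K^-$ belong to $K^+$. The set of accumulation points is thus contained in the union of the closed sets $K^+$ and $K^-\cap\partial\cX$. These are disjoint if $\nabla\Phi$ has no zero on $\partial\cX$, because the gradient vanishes on $K^+\cap K^-$. The set of accumulation points is connected and meets $K^+$, so it lies in $K^+$. This completes the proof of Theorem~\ref{thm:positive}.

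The condition on the boundary cannot be dropped, even for the Euclidean ball (Remark~\ref{rem:ball}). However, a generic linear term removes the need for it and gives pointwise convergence.

\begin{corollary}\label{cor:tilt}
In each of the cases (a)--(d), for almost every $v\in\R^d$, $\ftrl$ on $\Phi+\ip v\cdot$ converges to a single KKT point for every regularizer and every initialization.
\end{corollary}

\section{Sharpness: from cycles to FTRL}\label{sec:negative}

We now prove the negative half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:negative}
There are instances of each of the following kinds on which continuous-time $\ftrl$ with Euclidean regularization and $y_0=0$ satisfies $\inf_{t\ge0}\Gap_\Phi(x(t))>0$:
\begin{enumerate}
\item $\cX\subset\R^6$ is $4$-uniformly convex and $\Phi$ is a cubic polynomial;
\item $\cX$ is $q$-uniformly convex, for any prescribed $q>3$, and $\Phi$ is smooth.
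\end{enumerate}
\end{theorem}

\subsection{Cycles of the unregularized dynamics}

In logarithmic time $s=\log t$, the average gradient $\zeta=y/t$ satisfies $\zeta+\zeta'=\nabla\Phi(x)$. Without a regularizer, $\zeta$ is an outer normal at $x$. This motivates the following definition, which does not yet refer to a body.

\begin{definition}[Cycle]
Let $\Psi:\R^m\to\R$ have a locally Lipschitz gradient. A \emph{$q$-cycle} of $\Psi$ is a pair of $2\pi$-periodic curves $\xi,\zeta:\R\to\R^m$, where $\xi$ is Lipschitz with constant norm and $\zeta$ is $C^1$, such that for some $c_0,\gamma>0$ and all $s$:
\begin{enumerate}
\item[(C1)] $\nabla\Psi(\xi(s))=\zeta(s)+\zeta'(s)$;
\item[(C2)] $\ip{\zeta(s)}{\xi(s)-\xi(u)}\ge c_0\|\xi(s)-\xi(u)\|^q$ for all $u$;
\item[(C3)] $\ip{\nabla\Psi(\xi(s))}{\xi(u)-\xi(s)}\ge2\gamma$ for some $u\in[s,s+2\pi]$.
\end{enumerate}
\end{definition}

\paragraph{A cubic cycle}
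Identify $\R^4$ with $\C^2$, and set
\begin{equation}\label{eq:cubic}
\begin{gathered}
\Psi(z_1,z_2)=2|z_1|^2-\tfrac12|z_2|^2+2\operatorname{Im}(z_1^2\bar z_2),\\
\xi(s)=(e^{is},e^{2is}),\qquad\zeta(s)=(4e^{is},-e^{2is}).
\end{gathered}
\end{equation}
The gradient is $\nabla\Psi=(4z_1+4i\bar z_1z_2,\,-z_2-2iz_1^2)$. At $\xi(s)$ it equals $((4+4i)e^{is},-(1+2i)e^{2is})$, which is (C1). With $\theta=u-s$,
\[
\ip{\zeta(s)}{\xi(s)-\xi(u)}=4(1-\cos\theta)-(1-\cos2\theta)=2(1-\cos\theta)^2,
\]
while $\|\xi(s)-\xi(u)\|^2\le10(1-\cos\theta)$. So (C2) holds with $q=4$ and $c_0=1/50$. For $\theta=\pi/2$, the inner product in (C3) equals $2$. Thus~\eqref{eq:cubic} is a $4$-cycle with $\gamma=1$.

\paragraph{Rough cycles}
Below $q=4$, we need a trapezoid error that has a fixed sign along the curve and is almost quadratic in size. Its source is a kernel that detects the order of two numbers with a large margin, although it has finite rank.

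\begin{lemma}[Order kernel]\label{lem:kernel}
For every $\kappa\in(0,1)$ there are finitely many bounded Borel functions $a_l,b_l$ on $[0,2\pi)$ such that $K(\sigma,\tau)=\sum_la_l(\sigma)b_l(\tau)$ is antisymmetric and
\[
K(\sigma,\tau)\ge\frac12\Bigl(\frac{\tau-\sigma}{2\pi}\Bigr)^\kappa\qquad\text{whenever }\sigma<\tau .
\]
\end{lemma}

Integrating $K$ three times gives a finite-rank kernel that is at least of order $|s-u|^{3+\kappa}$. Its two factors serve as $\zeta$ and $\xi$, and Whitney's extension theorem supplies the objective.

\begin{lemma}[Rough cycles]\label{lem:rough}
For every $\kappa\in(0,1)$, there are a dimension $m$ and a function $\Psi:\R^m\to\R$ with a Lipschitz gradient that has a $(3+\kappa)$-cycle.
\end{lemma}

\subsection{Absorbing the regularizer}

A cycle cannot itself be traced by $\ftrl$, because any motion strictly increases the objective (Lemma~\ref{lem:potential}). We add two coordinates that provide this increase.

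\paragraph{The clock}
Fix a $q$-cycle and a parameter $0<\beta\le\min\{1/2,\sqrt\gamma/5\}$. On $\C$, define
\[
\Theta(w)\defeq\tfrac12|w|^2+\tfrac\beta2(3-|w|^2)\operatorname{Re}w,\qquad w(s)\defeq\tanh(\beta s)+i\sech(\beta s).
\]
For $s\ge0$, the point $w(s)$ moves monotonically along a quarter of the unit circle. On that circle $\nabla\Theta(w)=w+\beta(1-w\operatorname{Re}w)$, so $\nabla\Theta(w(s))=w(s)+w'(s)$. Set
\[
\Phi(z,w)\defeq\Psi(z)+\Theta(w),\qquad P(s)\defeq(\xi(s),w(s)),\qquad Z(s)\defeq(\zeta(s),w(s)),
\]
so that $\nabla\Phi(P)=Z+Z'$. Choose $\Lambda\ge1$ with $\|\xi(s)-\xi(u)\|\le\Lambda\min\{|s-u|,1\}$ for all $s,u$, and put
\[
A\defeq\frac{16\Lambda^2}{\beta^2},\qquad\nu(s)\defeq Z(s)-\frac{P(s)}{Ae^s}.
\]
The vectors $\nu(s)$, $s\ge0$, are bounded independently of $\beta$. They will be the outer normals of our body.

\begin{lemma}[Clock]\label{lem:clock}
For all $s,u\ge0$,
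\begin{align}
|w(s)-w(u)|&\ge\frac{\beta e^{-\beta s}}{2\Lambda}\|\xi(s)-\xi(u)\|,\label{eq:clock1}\\
\ip{\nu(s)}{P(s)-P(u)}&\ge c_0\|\xi(s)-\xi(u)\|^q+\tfrac14|w(s)-w(u)|^2.\label{eq:clock2}
\end{align}
Moreover, for every $s\ge0$ there is $u\in[s,s+2\pi]$ with $\ip{\nabla\Phi(P(s))}{P(u)-P(s)}\ge\gamma$.
\end{lemma}

\paragraph{The body}
An inequality such as~\eqref{eq:clock2} is all that is needed to fit a uniformly convex body around a curve.

\begin{lemma}[Interpolation]\label{lem:body}
Let $q\ge2$ and $\alpha,M>0$. Let $(p_i,\nu_i)$ be any family of pairs of vectors, with the $p_i$ not all equal, such that $\|\nu_i\|\le M$ and $\ip{\nu_i}{p_i-p_j}\ge\alpha\|p_i-p_j\|^q$ for all $i,j$. Then
\[
\cX\defeq\bigcap_i\bigl\{x:\ip{\nu_i}{x-p_i}+\alpha\|x-p_i\|^q\le0\bigr\}
\]
contains each $p_i$ and has $\nu_i$ as an outer normal there. It is a $\bigl(\frac{\alpha}{2^q(q+1)M},q\bigr)$-uniformly convex body of diameter at most $2(M/\alpha)^{1/(q-1)}$.
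\end{lemma}

We can now assemble the pieces. Since $|w(s)-w(u)|\le2$, the right-hand side of~\eqref{eq:clock2} is at least $\alpha\|P(s)-P(u)\|^q$ for some $\alpha>0$. Apply Lemma~\ref{lem:body} to the pairs $(P(s),\nu(s))$, $s\ge0$, and define
\begin{equation}\label{eq:trajectory}
x(t)=P(s),\qquad y(t)=Ae^sZ(s),\qquad\text{where }t=A(e^s-1).
\end{equation}
Then $\dot y=Z+Z'=\nabla\Phi(x)$. Also $y-x=Ae^s\nu(s)$ is an outer normal at $x$, so $x=\Pi_\cX(y)$. Hence~\eqref{eq:trajectory} is the $\ftrl$ trajectory from $y_0=AZ(0)$. By the last part of Lemma~\ref{lem:clock}, its KKT gap is at least $\gamma$ at all times. Replacing $\cX$ by $\cX-y_0$ and $\Phi$ by $\Phi(\cdot+y_0)$ moves the initialization to zero.

The cycle~\eqref{eq:cubic} gives the first part of Theorem~\ref{thm:negative}, since $\Theta$ is cubic. Lemma~\ref{lem:rough} with $3+\kappa\le q$ gives the second. Together with Theorem~\ref{thm:positive}, this proves Theorem~\ref{thm:main}.

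\section{Convergence time near the threshold}

Finally, we quantify how the guarantee degrades as $q$ approaches $4$. For continuous-time $\ftrl$, let $T_\epsilon\defeq\inf\{t:\Gap_\Phi(x(t))<\epsilon\}$.

\begin{theorem}\label{thm:time}
Let $2\le q<4$.
\begin{enumerate}
\item If $\cX$ is $(\mu,q)$-uniformly convex and $\nabla^2\Phi$ is $\rho$-Lipschitz, then for every regularizer and every $\epsilon\in(0,1)$,
\[
T_\epsilon\le(1+\|y_0\|)\exp\bigl(C\epsilon^{-11/(4-q)}\bigr),
\]
where $C$ depends only on $d,q,\mu,D,G,L,\rho,\Omega$.
\item For every sufficiently small $\epsilon>0$, there is such an instance in $\R^6$, with a cubic objective and Euclidean regularization, for which
\[
T_\epsilon\ge c\,(1+\|y_0\|)\exp\bigl(\epsilon^{-1/(3(4-q))}\bigr).
\]
Here $c,\mu,D,G,L,\rho,\Omega$ are positive absolute constants.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:time}. For the upper bound, we apply~\eqref{eq:trapezoid} at the scale $r\approx\epsilon^{2/(4-q)}$, where curvature first dominates the trapezoid error. For the lower bound, we slow down the clock, which makes the body of Section~\ref{sec:negative} strongly convex at scales below $\beta$, and then shrink the instance.

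\section{Conclusions}

Whether $\ftrl$ finds stationary points on a curved body is decided by comparing the modulus of convexity with the error of the trapezoid rule. The critical exponent is $3$ for a Lipschitz gradient and $4$ for every class between cubic polynomials and functions with a Lipschitz Hessian.

Our counterexamples concern continuous-time Euclidean $\ftrl$ from one initialization, and we have not studied their stability. The dimension of our rough cycles grows as $q\downarrow3$, so the threshold for Lipschitz gradients in a fixed dimension remains open. So does the optimal constant in the exponent of Theorem~\ref{thm:time}.

\appendix

\section{Omitted proofs}\label{app:proofs}

\subsection{Convergence below the threshold}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
In continuous time, $x$ is Lipschitz, and~\eqref{eq:coco} gives $\frac d{dt}\Phi(x)=\ip{\dot y}{\dot x}\ge\|\dot x\|^2$ almost everywhere. The last claim follows by Cauchy--Schwarz. It implies (i) and (iii) because $\Phi$ is bounded, and (ii) is trivial.

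In discrete time, let $g_k=\nabla\Phi(x_k)$ and $p_k=\ip{g_k}{x_{k+1}-x_k}$. For $t\in[k\eta,(k+1)\eta]$, \eqref{eq:coco} gives $\ip{g_k}{x_{k+1}-x(t)}\ge0$ and
\[
\|x(t)-x_k\|^2\le(t-k\eta)\ip{g_k}{x(t)-x_k}\le\eta p_k .
\]
By smoothness, $\Phi(x_{k+1})-\Phi(x_k)\ge p_k-\frac L2\|x_{k+1}-x_k\|^2\ge(1-\eta L/2)p_k\ge0$. Thus $\Phi(x_k)$ converges and $p_k\to0$. All three claims follow from the display.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trapezoid}]
By~\eqref{eq:fenchel},
\[
F(x(s),y(b))=\int_s^b\ip{\dot y(t)}{x(t)-x(s)}\,dt,\qquad
F(x(t),y(a))=\int_a^t\ip{\dot y(s)}{x(t)-x(s)}\,ds .
\]
Integrating the first equation over $s\in[a,b]$ and the second over $t\in[a,b]$, and adding, gives the identity.

For~\eqref{eq:trapezoid}, it suffices to show that $F(p,y)\ge2\|y\|\delta(p,x)-2\Omega$ when $x=Q(y)$. This is clear for $y=0$. Otherwise, the point $z=(x+p)/2+\delta(p,x)\,y/\|y\|$ lies in $\cX$, so
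\[
2h^*(y)\ge2\ip yz-2h(z)=\ip yx+\ip yp+2\|y\|\delta(p,x)-2h(z).
\]
Substituting $\ip yx=h^*(y)+h(x)$ and $\ip yp=h^*(y)+h(p)-F(p,y)$ yields
\[
F(p,y)\ge2\|y\|\delta(p,x)+h(x)+h(p)-2h(z)\ge2\|y\|\delta(p,x)-2\Omega .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Let $p^\pm\in\cX$ attain $\Gap_{\pm\Phi}(x(a))$. The maps $x\mapsto\ip{\nabla\Phi(x)}{p^\pm-x}$ are $(G+LD)$-Lipschitz. As long as $\|x(t)-x(a)\|\le R$, we therefore have
\[
\pm\ip{\dot y(t)}{p^\pm-x(t)}\ge\epsilon-\frac\epsilon4-\frac\epsilon4=\frac\epsilon2 .
\]
By~\eqref{eq:fenchel}, $F(p^+,y(t))$ decreases and $F(p^-,y(t))$ increases, each at rate at least $\epsilon/2$. Both are nonnegative. Hence $b$ is finite, and for every $t\in[a,b]$,
\[
\tfrac\epsilon2(b-t)\le F(p^+,y(t)),\qquad\tfrac\epsilon2(t-a)\le F(p^-,y(t)).
\]
Add these at a time $t$ with $\|y(t)\|=Y$ and use the upper bound in~\eqref{eq:fenchel}.
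\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Choose $\epsilon>0$ and $a_k\to\infty$ with $\Gamma(x(a_k))\ge\epsilon$. By Lemma~\ref{lem:potential}(ii), Lemma~\ref{lem:escape} applies for large $k$. It gives $R$, $b_k$, and $Y_k$. By Lemma~\ref{lem:potential}(iii), $\tau_k\defeq b_k-a_k\to\infty$. Hence $Y_k\to\infty$ and $\tau_k/Y_k$ is bounded. Passing to a subsequence, we may assume that $\tau_k/(2Y_k)\to C$.

Let $\xi_k(u)=x(a_k+\tau_ku)$ for $u\in[0,1]$. By Lemma~\ref{lem:potential}(i) and (ii), for $s,t\ge a_k$ the integrand of $I$ differs from $E(x(s),x(t))$ by at most some $e_k\to0$. Apply~\eqref{eq:trapezoid} on $[a_k+\tau_ku,a_k+\tau_kv]$ and divide by $2Y_k\tau_k$:
\begin{multline}\label{eq:prelimit}
\int_u^v\bigl[\delta(\xi_k(t),\xi_k(u))+\delta(\xi_k(t),\xi_k(v))\bigr]dt\\
\le\frac{2\Omega}{Y_k}(v-u)+\frac{\tau_k}{2Y_k}\iint_{u<s<t<v}\bigl[E(\xi_k(s),\xi_k(t))+e_k\bigr]ds\,dt .
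\end{multline}
Since $E$ is bounded, \eqref{eq:half} gives
\[
\delta_\cX\bigl(\tfrac12\|\xi_k(v)-\xi_k(u)\|\bigr)\le\frac{2\Omega}{Y_k}+C'(v-u)
\]
with $C'$ independent of $k,u,v$. For each $r>0$, the right-hand side is below $\delta_\cX(r)>0$ once $k$ is large and $v-u$ is small. The finitely many remaining $\xi_k$ are uniformly continuous, so the sequence is equicontinuous.

By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a curve $\xi$ with $\|\xi(1)-\xi(0)\|=R$. By Lemma~\ref{lem:potential}(i), $\Phi\circ\xi$ is constant. Since $\delta(\cdot,\cdot)$ and $E$ are continuous, \eqref{eq:prelimit} passes to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that $\xi$ is such a curve, and let $R=\|\xi(1)-\xi(0)\|>0$.

\emph{Case (a).} The right-hand side of~\eqref{eq:limit} vanishes. By~\eqref{eq:half}, $\delta_\cX(R/2)=0$, contradicting strict convexity.

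\emph{Case (b).} Fix $0<r\le R$. Let $u_0=0$, and let $u_{i+1}$ be the first time after $u_i$ at which $\xi$ is at distance $r$ from $\xi(u_i)$. By the triangle inequality, at least $\lfloor R/r\rfloor\ge R/(2r)$ such steps are completed. One of them, say $[u,v]$, has length at most $2r/R$. On it, the curve has diameter at most $2r$. By~\eqref{eq:limit}, \eqref{eq:half}, and~\eqref{eq:error},
\[
\delta_\cX(r/2)\le C\,\frac{v-u}2\,\rho(2r)^3\le\frac{8C\rho}R\,r^4 .
\]
As $r$ was arbitrary, this contradicts the hypothesis.

\emph{Case (c).} We use only that $\delta(x,x')\ge\mu\|x-x'\|^3$ for points $x,x'$ on the curve. As in~\eqref{eq:half}, it follows from~\eqref{eq:limit} that
\begin{equation}\label{eq:three}
\frac\mu8(v-u)\|\xi(v)-\xi(u)\|^3\le C\iint_{u<s<t<v}E(\xi(s),\xi(t))\,ds\,dt .
\end{equation}
Consider a closed interval whose image has diameter $r>0$, attained at $u<v$. Then~\eqref{eq:three} and~\eqref{eq:error} give $r\le4CL(v-u)/\mu$. Hence $\xi$ is Lipschitz, and so is $g\defeq\nabla\Phi\circ\xi$. Since $\Phi\circ\xi$ is constant, $\ip g{\xi'}=0$ almost everywhere.

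Almost every $u$ is a Lebesgue point of $\xi'$ at which $g$ is differentiable. For such $u$, uniformly over $u\le s<t\le u+\theta$ as $\theta\downarrow0$,
\begin{align*}
E(\xi(s),\xi(t))&=\int_s^t\ip{g(s)+g(t)-2g(\sigma)}{\xi'(\sigma)}\,d\sigma\\
&=\int_s^t(s+t-2\sigma)\ip{g'(u)}{\xi'(\sigma)-\xi'(u)}\,d\sigma+o(\theta^2)=o(\theta^2).
\end{align*}
The second equality uses $\int_s^t(s+t-2\sigma)\,d\sigma=0$. With $v=u+\theta$, the right-hand side of~\eqref{eq:three} is thus $o(\theta^4)$, so $\xi'(u)=0$. Therefore $\xi$ is constant, a contradiction.

\emph{Case (d).} Choose $u_0$ so that $\xi(u_0)$ has the largest number of nonzero coordinates, and let $U=\{u:\xi(u)=\xi(u_0)\}$. Near any $u\in U$, the support of $\xi$ contains that of $\xi(u_0)$, and hence equals it. So near $u$ the curve stays in a small ball of that coordinate subspace, on which $\|\cdot\|_p^p$ is strongly convex. For points $x,x'$ on this piece of the curve, $\|(x+x')/2\|_p^p\le1-c\|x-x'\|^2$ for some $c>0$. It follows that $\delta(x,x')\ge\mu\|x-x'\|^3$ for some $\mu>0$. By the argument of case (c), $\xi$ is constant near $u$. Thus $U$ is open and closed in $[0,1]$, and $\xi$ is constant, a contradiction.
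\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tilt}]
Let $\Phi_v=\Phi+\ip v\cdot$ and $M(z)\defeq z-\Pi_\cX(z)-\nabla\Phi(\Pi_\cX(z))$. If $x$ is a KKT point of $\Phi_v$, then $z=x+\nabla\Phi(x)+v$ satisfies $\Pi_\cX(z)=x$ and $M(z)=v$. The map $M$ is Lipschitz and differs from the identity by a bounded map. By the area formula, $v\mapsto\#M^{-1}(v)$ is locally integrable. So for almost every $v$, the function $\Phi_v$ has finitely many KKT points, and likewise $-\Phi_v$. By Theorem~\ref{thm:positive}, the set of accumulation points is then finite and contains a KKT point of $\Phi_v$. Being connected, it is a single point.
\end{proof}

\begin{remark}\label{rem:ball}
On the unit ball of $\R^3$, Euclidean $\ftrl$ can have $\limsup\Gap_\Phi(x(t))>0$ for a $C^\infty$ objective. \citet[Section~3 and Lemma~4.3]{APPS26a} give $f,b\in C^\infty(\R^2)$ and a bounded solution of $p'(u)=\nabla f(p(u))$ such that $\int_0^ub(p)\le0$ for all $u\ge0$ and $\limsup_{u\to\infty}b(p(u))>0$. (Here $b$ is the derivative of their objective in one auxiliary coordinate.)

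Let $\iota:\R^2\to S^2$ be inverse stereographic projection, with conformal factor $\lambda$. Choose $\Phi\in C^\infty(\R^3)$ with value $f(p)$ and radial derivative $-b(p)/\lambda(p)^2$ at $\iota(p)$, for all $p$ in an open disc containing the closure of the trajectory. Put $r(u)=2\exp(-\int_0^ub(p))\ge2$, $y=r\,\iota(p)$, and $dt=r\lambda^2\,du$. Then $\Pi_\cX(y)=\iota(p)$ and
\[
\dot y=\lambda^{-2}(D\iota\,\nabla f-b\,\iota)=\nabla\Phi(\iota(p)).
\]
So this is an $\ftrl$ trajectory, and the deviation to the origin shows that its gap is at least $b/\lambda^2$.
\end{remark}

\subsection{The counterexamples}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix an integer $N\ge100^{1/\kappa}$. Let $\sigma_0,\sigma_1,\dots$ be the base-$N$ digits of $\sigma/(2\pi)$, using the terminating expansion when there are two. Define
\begin{align*}
V(\sigma)&\defeq\sum_{0\le i<j}10^{-i-j}\sgn(\sigma_j-\sigma_i),\\
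K(\sigma,\tau)&\defeq\sum_{i,j\ge0}10^{-i-j}\sgn(\tau_j-\sigma_i)+V(\sigma)-V(\tau).
\end{align*}
This kernel is antisymmetric. It has the required form, because the double sum equals $\sum_{k,l=0}^{N-1}\sgn(l-k)f_k(\sigma)f_l(\tau)$ with $f_k(\sigma)=\sum_{i:\sigma_i=k}10^{-i}$.

Suppose first that $\sigma_0<\tau_0$. The term $i=j=0$ of the double sum equals $1$. The other terms have total absolute value at most $(10/9)^2-1=19/81$, and $|V|\le19/162$. So $K(\sigma,\tau)\ge1-38/81>1/2$.

Suppose next that $\sigma_0=\tau_0$. The term $i=j=0$ vanishes. The terms with $i=0<j$ cancel the terms of $-V(\tau)$ that involve $\tau_0$. The terms with $j=0<i$ cancel the terms of $V(\sigma)$ that involve $\sigma_0$. What remains is $1/100$ times the value of $K$ on the two digit sequences with their first digit deleted.

Hence, if $\sigma<\tau$ share exactly $n$ leading digits, then $K(\sigma,\tau)\ge\frac12100^{-n}\ge\frac12N^{-\kappa n}$. In this case $(\tau-\sigma)/(2\pi)\le N^{-n}$, and the claim follows.
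\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Call a function of $(s,u)$ \emph{admissible} if it is a finite sum $\sum_l\phi_l(s)\psi_l(u)$ in which each $\phi_l$ has a Lipschitz derivative and each $\psi_l$ is Lipschitz. The constants $c,C>0$ below may depend on $\kappa$.

\emph{Step 1: a kernel on an interval.} With $K$ from Lemma~\ref{lem:kernel} and $s,u,\tau\in(0,2\pi)$, define the oriented integrals
\[
J(s,\tau)\defeq\int_s^\tau(\sigma-s)K(\sigma,\tau)\,d\sigma,\qquad H(s,u)\defeq\int_s^uJ(s,\tau)\,d\tau .
\]
We claim that $H$ is admissible. If $A_l$ is a second antiderivative of $a_l$, then
\[
\int_s^\tau(\sigma-s)a_l(\sigma)\,d\sigma=(\tau-s)A_l'(\tau)-A_l(\tau)+A_l(s).
\]
So $J(s,\tau)=\sum_l\phi_l(s)\omega_l(\tau)$ for finitely many $\phi_l$ with Lipschitz derivatives and bounded Borel $\omega_l$. If $\psi_l$ is an antiderivative of $\omega_l$, then
\[
H(s,u)=\sum_l\phi_l(s)\psi_l(u)-\sum_l\phi_l(s)\psi_l(s).
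\]
The last sum is a Lipschitz function of $s$. Since $J(s,s)=0$, its derivative agrees almost everywhere with the Lipschitz function $\sum_l\phi_l'\psi_l$. This proves the claim.

For $\sigma$ between $s$ and $\tau$, antisymmetry gives $(\sigma-s)K(\sigma,\tau)\ge c|\sigma-s|\,|\tau-\sigma|^\kappa$. When $u<s$, both integrals defining $H$ are reversed, so the two signs cancel. Moreover, $\partial_sH(s,u)=-\int_s^u\int_s^\tau K(\sigma,\tau)\,d\sigma\,d\tau$. Writing $\theta=u-s$, we obtain
\begin{equation}\label{eq:H}
c|\theta|^{3+\kappa}\le H\le C|\theta|^3,\qquad|\partial_sH|\le C\theta^2,\qquad-\partial_sH\ge c\,\theta^{2+\kappa}\ \text{ if }\theta>0 .
\end{equation}

\emph{Step 2: a periodic kernel.} Let $\chi:(0,2\pi)\to[0,1]$ be $C^\infty$, compactly supported, and equal to $1$ on $[\pi/4,7\pi/4]$. Let $H_1$ be the extension of $\chi(s)\chi(u)H(s,u)$ that is $2\pi$-periodic in each variable. Set
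\[
B(s,u)\defeq H_1(s,u)+H_1(s+\pi,u+\pi)+(1-\cos(u-s))^2 .
\]
This function is admissible with periodic factors, and all three terms are nonnegative.

Let $\theta=u-s$ be small. In each of the two $H_1$ terms, either both arguments lie in the same period, or the term and its $s$-derivative vanish. In at least one of the two terms, both cutoff factors equal $1$. Differentiating a cutoff or the cosine term contributes $O(|\theta|^3)$. For $|\theta|\le\pi$ bounded away from zero, $B$ and $\partial_sB$ are bounded, and the cosine term is bounded below by a positive constant. So~\eqref{eq:H} gives, uniformly in $s$ and for $|\theta|\le\pi$,
\begin{equation}\label{eq:B}
\begin{gathered}
c|\theta|^{3+\kappa}\le B\le C|\theta|^3,\qquad|\partial_sB|\le C\theta^2,\\
-\partial_sB\ge c\,\theta^{2+\kappa}-C\theta^3\quad\text{for small }\theta>0 .
\end{gathered}
\end{equation}

\emph{Step 3: the cycle.} Write $B(s,u)=-\ip{\zeta(s)}{\xi(u)}$, where $\zeta$ and $\xi$ are periodic and $\zeta'$ and $\xi$ are Lipschitz. Append to $\xi(u)$ the coordinates $\cos u$ and $\sin u$. Then append $(S^2-\|\xi(u)\|^2)^{1/2}$, for a constant $S>\max\|\xi\|$. Append three zeros to $\zeta$. The factorization is unchanged, $\xi$ now has constant norm, and $c|\theta|\le\|\xi(u)-\xi(s)\|\le C|\theta|$ for $|\theta|\le\pi$.

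Let $g=\zeta+\zeta'$. Since $B$ and $\partial_sB$ vanish on the diagonal,
\[
\ip{\zeta(s)}{\xi(s)-\xi(u)}=B(s,u),\qquad\ip{g(s)}{\xi(u)-\xi(s)}=-(B+\partial_sB)(s,u).
\]
The first identity and~\eqref{eq:B} give (C2) with $q=3+\kappa$. The second identity, \eqref{eq:B}, and the Lipschitz continuity of $g$ give
\[
|\ip{g(s)}{\xi(u)-\xi(s)}|\le C\|\xi(u)-\xi(s)\|^2,\qquad\|g(u)-g(s)\|\le C\|\xi(u)-\xi(s)\| .
\]

We now use the $C^{1,1}$ extension theorem~\citep{Whitney34,Glaeser58}. It states that if a function $f$ and a vector field $v$ on a compact subset of $\R^m$ satisfy $|f(x')-f(x)-\ip{v(x)}{x'-x}|\le C\|x'-x\|^2$ and $\|v(x')-v(x)\|\le C\|x'-x\|$ for all pairs, then $f$ extends to a function on $\R^m$ whose gradient is Lipschitz and extends $v$. Apply it on the image of $\xi$, with $f=0$ and $v(\xi(s))=g(s)$. The extension $\Psi$ satisfies (C1).

Finally, for small $\theta>0$ we have $-(B+\partial_sB)\ge c\,\theta^{2+\kappa}-2C\theta^3$. Since $\kappa<1$, this is positive for a fixed small $\theta$, which gives (C3).
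\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
For $\sigma\ge0$, the speed of the clock is $|w'(\sigma)|=\beta\sech(\beta\sigma)\ge\beta e^{-\beta\sigma}$. Since $\beta\le1/2$, the arc from $w(s)$ to $w(u)$ has length at least $\beta e^{-\beta s}e^{-1/2}\min\{|s-u|,1\}$. On a quarter circle, a chord is at least $2\sqrt2/\pi$ times as long as its arc. As $2\sqrt2\,e^{-1/2}/\pi>1/2$, this proves~\eqref{eq:clock1}.

Write $\Delta\xi=\xi(s)-\xi(u)$, and similarly for $w$ and $P$. By (C2) and $|w|=1$,
\[
\ip{Z(s)}{\Delta P}\ge c_0\|\Delta\xi\|^q+\tfrac12|\Delta w|^2 .
\]
Since $P$ has constant norm, \eqref{eq:clock1} and $2\beta\le1$ give
\[
\ip{P(s)}{\Delta P}=\tfrac12\|\Delta P\|^2\le\frac12\Bigl(\frac{4\Lambda^2e^{2\beta s}}{\beta^2}+1\Bigr)|\Delta w|^2\le\frac{Ae^s}4|\Delta w|^2 .
\]
Combining the two displays proves~\eqref{eq:clock2}.

For the last claim, take $u\in[s,s+2\pi]$ from (C3). The clock moves monotonically along a quarter circle, so $\ip{w'(s)}{w(u)-w(s)}\ge0$. Also,
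\[
\ip{w(s)}{w(u)-w(s)}=-\tfrac12|\Delta w|^2\ge-2\pi^2\beta^2\ge-\gamma .
\]
Adding these two bounds to (C3) gives $\ip{\nabla\Phi(P(s))}{P(u)-P(s)}\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:body}]
Let $f_i(x)=\ip{\nu_i}{x-p_i}+\alpha\|x-p_i\|^q$, a convex function. The hypothesis says that $f_i(p_j)\le0$, so every $p_j$ lies in $\cX$. On $\{f_i\le0\}$ we have $\ip{\nu_i}{x-p_i}\le0$, so $\nu_i$ is an outer normal at $p_i$. On the same set, $\alpha\|x-p_i\|^{q-1}\le M$. This gives the diameter bound, and also $\|\nabla f_i\|\le(q+1)M$ on that set.

For $q\ge2$ and any vectors $a,b$, the parallelogram law and convexity give
\[
\Bigl\|\frac{a+b}2\Bigr\|^q+\Bigl\|\frac{a-b}2\Bigr\|^q\le\Bigl(\frac{\|a\|^2+\|b\|^2}2\Bigr)^{q/2}\le\frac{\|a\|^q+\|b\|^q}2 .
\]
Hence $f_i((x+x')/2)\le-\alpha2^{-q}\|x-x'\|^q$ for $x,x'\in\cX$. By the gradient bound, the convex set $\{f_i\le0\}$ contains the ball of radius $\alpha2^{-q}\|x-x'\|^q/((q+1)M)$ around the midpoint. This holds for every $i$, so $\cX$ contains that ball. In particular, $\cX$ has nonempty interior.
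\end{proof}

\section{Convergence time near the threshold}\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}, upper bound]
The constants $c,C>0$ depend only on the listed parameters and may change from line to line. Let $W(t)=1+\|y_0\|+t$, so that $1+D\|y(t)\|+\Omega\le CW(t)$. Suppose that $\Gap_\Phi(x(t))\ge\epsilon$ on $[0,T]$, and put $\epsilon'=\epsilon/(2d+2)$. We cover $[0,T]$ by consecutive phases.

\emph{Length of a phase.} Consider a phase starting at $t_0\le T$. While $t\le T$ and $\Gap_{-\Phi}(x(t))\le\epsilon'$, \eqref{eq:centroid} shows that $F(o,y(t))$ decreases at rate at least $\epsilon'$. So within time $CW(t_0)/\epsilon$, we reach either $T$ or a time $a$ with $\Gamma(x(a))\ge\epsilon'$. In the first case, this is the last phase. In the second, Lemma~\ref{lem:escape}, applied with $\epsilon'$, gives $b$, $Y$, and $R$ with
\[
R\ge c\epsilon,\qquad b-a\le C(Y+1)/\epsilon .
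\]
We end the phase at $b$. Since $Y\le\|y(a)\|$, each phase multiplies $W$ by at most $C/\epsilon^2$.

\emph{Gain in a phase.} Let $\Delta=\Phi(x(b))-\Phi(x(a))$ and $r=c_1\epsilon^{2/(4-q)}$, where $c_1>0$ is a small constant chosen below. Since $2/(4-q)\ge1$, we may assume that $r\le\min\{R,1\}$. As in case (b) of Lemma~\ref{lem:rigid}, $[a,b]$ has a subinterval of length at most $2r(b-a)/R$ whose endpoints are mapped to points at distance $r$ and whose image has diameter at most $2r$. On it, the integrand of $I$ is at most $2\Delta+8\rho r^3$, by~\eqref{eq:error} and the monotonicity of $\Phi(x(t))$. Thus~\eqref{eq:trapezoid} and~\eqref{eq:half} give
\[
2Y\mu(r/2)^q\le4\Omega+C\,\frac{r(Y+1)}{\epsilon^2}\,(\Delta+r^3),
\]
where $C$ does not depend on $c_1$.

Suppose first that $Y\ge1$ and $Y\mu(r/2)^q\ge4\Omega$. Then
\[
\Delta+r^3\ge c\,\epsilon^2r^{q-1}=c\,c_1^{q-4}r^3,
\]
with $c$ independent of $c_1$. Fix $c_1$ so small that the right-hand side is at least $2r^3$. Then $\Delta\ge r^3$.

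Otherwise $Y\le Cr^{-q}$, and Lemma~\ref{lem:potential} gives
\[
\Delta\ge\frac{R^2}{b-a}\ge c\,\epsilon^3r^q\ge c\,\epsilon^{(12-q)/(4-q)} .
\]

In both cases $\Delta\ge c\,\epsilon^{10/(4-q)}$. The range of $\Phi$ is at most $GD$, so there are at most $C\epsilon^{-10/(4-q)}$ phases. Therefore
\[
\log\frac{W(T)}{W(0)}\le C\epsilon^{-10/(4-q)}\log\frac C{\epsilon^2}\le C\epsilon^{-11/(4-q)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}, lower bound]
Here $c,C>0$ are absolute constants. Put $\lambda=\epsilon^{1/3}$ and $\beta=\lambda^{(q-1)/(4-q)}$, and let $\epsilon$ be small enough that $\beta\le1/5$. We use the construction of Section~\ref{sec:negative} with the cubic cycle~\eqref{eq:cubic}, but only for $s\in[0,1/\beta+2\pi]$.

For $s,u$ in this range, let $r=\|P(s)-P(u)\|$. Since $e^{-\beta s}\ge c$, \eqref{eq:clock1} gives $|w(s)-w(u)|\ge c\beta r$. Then~\eqref{eq:clock2}, whose exponent is $4$ for this cycle, gives
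\[
\ip{\nu(s)}{P(s)-P(u)}\ge c\,(r^4+\beta^2r^2)\ge c\,\beta^{4-q}r^q=c\,\lambda^{q-1}r^q .
\]
The second inequality follows by considering $r\ge\beta$ and $r<\beta$ separately. Lemma~\ref{lem:body} now gives a $(c\lambda^{q-1},q)$-uniformly convex body $\cX$ of diameter at most $C/\lambda$. On this body, \eqref{eq:trajectory} is the $\ftrl$ trajectory, with gap at least $\gamma=1$, for all $t\le A(e^{1/\beta}-1)$.

We now rescale. The body $\lambda\cX$ is $(c,q)$-uniformly convex and lies in the ball of radius $C$ around the origin. The objective $\Phi_\lambda(x)\defeq\lambda^3\Phi(x/\lambda)$ is a cubic whose coefficients are bounded by $C$, because $\lambda\le1$. So $\mu,D,G,L,\rho,\Omega$ can be taken to be absolute constants.

The pair $(\lambda x(\lambda t),\lambda y(\lambda t))$ is the $\ftrl$ trajectory of the rescaled instance from $y_0=\lambda AZ(0)$. Its gap is at least $\lambda^3=\epsilon$ as long as $\lambda t\le A(e^{1/\beta}-1)$. Since $1+\|y_0\|\le CA$ and $1/\beta\ge\epsilon^{-1/(3(4-q))}$, we conclude that
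\[
T_\epsilon\ge A(e^{1/\beta}-1)\ge c\,(1+\|y_0\|)\exp\bigl(\epsilon^{-1/(3(4-q))}\bigr).\qedhere
\]
\end{proof}

\end{document}
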